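# Floating-Temperature Geometries

Claude

*Autonomous unpublished manuscript*

A sharp dimension cap for module-free maps from complete triplet probabilities

Research white paper | January 2027

## Abstract

A person who picks the most similar pair among three stimuli need not answer every question with equal care. *Qualia-Space Models* [1] proves that softmax choice probabilities identify a Euclidean geometry of $n$ stimuli under a dimension cap $r\le n-2$, provided all triples share one temperature. This paper gives every triple its own unknown positive temperature.

We assume exact probabilities on all triples. We also assume that the geometry has no *module*: no proper subset of two or more stimuli has all its members equidistant from each outsider. Under these assumptions, every geometry in $\mathbb R^r$ is identified up to similarity, among geometries in $\mathbb R^r$, if and only if $n\ge 2r+1$. The proof classifies the ambiguities. The squared distances are fixed up to scale and offset unless they are the pairwise slopes of a planar point set, and such squared distances require dimension at least $(n-1)/2$. The boundary case is settled with the Eremenko–Gabrielov theorem on rational functions with real critical points.

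**Keywords:** triplet choice; context-dependent temperature; identifiability; Euclidean distance matrix; Loewner matrix; Gallai coloring

## The claim that can be checked

**For module-free geometries observed exactly on all triples, letting the temperature float lowers the largest safe dimension cap from $n-2$ to $\lfloor (n-1)/2\rfloor$.** For every larger cap, some continuous family of nonsimilar module-free geometries produces identical choices.

## Prologue: A judge whose care varies

Show a person three nearly identical blues and they may look closely. Show them a blue, a green and a red and they may answer at a glance. A decisive response can reflect a large gap between distances, or a small gap examined carefully.

The usual way to separate these explanations is to find two menus with two options in common. The odds between those options reveal the ratio of the two temperatures. The triplet task offers no such overlap: its options are pairs of stimuli, and distinct triples share at most one pair.

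Can the map be recovered anyway? It can, because the triples constrain one another collectively, and the module-free exceptions have a single explicit form.

### What this paper claims

**Established.** With a shared temperature, complete triplet probabilities fix squared distances up to scale and offset, and a cap $r\le n-2$ removes the offset [1]. We also use Gallai's partition theorem [9] and the uniqueness theorem of Eremenko and Gabrielov [10].

**Proved here.** Theorem 1 describes all weights equivalent to a given module-free weight vector when all triples are observed and temperatures float. Theorem 2 gives the sharp threshold $n\ge2r+1$ in the same setting. It also shows that, for $n\ge4$, the old cap $n-2$ still suffices for almost every geometry.

**Left open.** The corresponding classification for incomplete designs and for geometries with modules.

**Not claimed.** That people follow this response rule, or that finitely many responses give exact recovery. No experiment is reported.

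## Earlier work and the closest results

The closest result is Theorem 1 of [1], which allows one unknown temperature. Here there are $\binom n3$. Menu-dependent noise is familiar in choice theory, for example in contextual utility [2] and divisive normalization [3]. We assume no formula for it.

Ordinal embedding discards response magnitudes altogether. Its uniqueness theorems concern dense or infinite samples [4, 5], since finitely many strict comparisons survive small perturbations. The results here are finite and exact.

Several ingredients have their own histories. Martin describes the algebraic relations among the slopes of planar points [6]. The link between low-rank divided-difference (Loewner) matrices and rational functions is classical [7]. The root count in Proposition 2 follows the secular-equation method of Forsythe and Golub [8], and its linear-algebra step is Cartan's lemma. The lifting in Theorem 1 extends the classical spatial construction of the Desargues configuration. To my knowledge, the classification and the threshold are new.

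# Observations and quantities

**A reader's explanation**

Three probabilities contain two independent numbers. A private temperature uses up one of them. What remains is the order of the three squared distances and the ratio of the two gaps between them.

Fix $n\ge3$ stimuli and an integer $r\ge1$. A *weight vector* $w$ assigns a real number to each unordered pair. A *geometry* $x_1,\dots,x_n\in\mathbb R^r$ has weights $w_{ij}=\|x_i-x_j\|^2$. Two geometries are *similar* if their weights are positive multiples of each other. In a triple $T$, the pair $e\subset T$ is chosen with probability

$$p(e\mid T)=\frac{\exp(-w_e/\tau_T)}{\sum_{e'\subset T}\exp(-w_{e'}/\tau_T)},\qquad \tau_T>0.\tag{1}$$

Taking log odds shows that another weight vector $u$ reproduces these probabilities, with temperatures of its own, exactly when

$$u_e=\lambda_Tw_e+\mu_T\quad(e\subset T),\qquad \lambda_T>0,$$

for every $T$. We then call $u$ and $w$ *equivalent*.

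| Term | Definition |
|---|---|
| $\mathcal S(w)$ | The linear space of all $u$ such that, in every triple, the three vectors $(1,w_e,u_e)$ are linearly dependent. It contains $\mathbf 1$, $w$ and everything equivalent to $w$. |
| Module | A set $M$ of at least two stimuli, but not all, with $w_{ik}=w_{jk}$ whenever $i,j\in M$ and $k\notin M$. |
| Scalene | Having three distinct weights in every triple. |
| Slope vector | A vector $w_{ij}=(a_i-a_j)/(c_i-c_j)$, where the real *abscissae* $c_i$ are distinct. |

Modules are visible in the data, because equal weights within a triple give equal probabilities. Scalene geometries have none. Neither does a set of distinct points that is not contained in the union of a sphere and a hyperplane: a module lies on a sphere about any outsider, and all outsiders lie on a bisector.

Some such hypothesis is needed. Put $n-1$ distinct points on a unit circle and one point at height $H>\sqrt3$ above its center. All values of $H$ give equivalent geometries in $\mathbb R^3$, for any $n$.

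## How slopes hide from the observations

Every slope vector $u$ with abscissae $c$ satisfies

$$(c_i-c_j)u_{ij}+(c_j-c_k)u_{jk}+(c_k-c_i)u_{ki}=0.\tag{2}$$

This includes $u=\mathbf 1$. Thus, if $w$ is a slope vector with abscissae $c$, then $\mathcal S(w)$ contains the whole $(n-1)$-dimensional space of slope vectors with those abscissae.

For $c_i<c_j<c_k$, equation (2) makes $u_{ik}$ a fixed convex combination of $u_{ij}$ and $u_{jk}$. Call the sign of $u_{jk}-u_{ij}$ the *orientation* of the triple. It is the orientation of the three planar points that generate the slopes. Two slope vectors with the same abscissae are therefore equivalent exactly when all their orientations agree, zeros included.

# What floating-temperature probabilities identify

**A reader's explanation**

Plot each pair of stimuli using its weights under two rival models. Every triple becomes three collinear points. We show that either the whole plot is one line, or it records the directions between $n$ points in space.

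Fix a module-free $w$, and suppose $u\in\mathcal S(w)\setminus\operatorname{span}(\mathbf 1,w)$. Give the pair $ij$ the *color*

$$P_{ij}=(1,w_{ij},u_{ij}),$$

a point of an affine plane in $\mathbb R^3$. The colors of each triple are collinear. The colors are not all collinear, since a module-free $w$ is nonconstant and $u\notin\operatorname{span}(\mathbf 1,w)$. Call a triple *rainbow* if its colors are distinct.

For a line $m$ of the color plane, collinearity gives

$$P_{ki},P_{kj}\in m\ \text{ and }\ P_{ij}\notin m\quad\Longrightarrow\quad P_{ki}=P_{kj}.\tag{3}$$

Say that a set $M$ is *connected off $m$* if its pairs with colors outside $m$ form a connected graph on $M$. By (3), an outsider whose colors to such a set all lie on $m$ sees that set in a single color.

**Proposition 1** (A nondegenerate quadruple)**.** *Under these assumptions, some four stimuli can be labeled so that $P_{12},P_{13},P_{23}$ are distinct points of a line $\ell$, while $P_{14},P_{24},P_{34}$ lie off $\ell$ and are not collinear.*

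*Proof.* *Step 1: a rainbow triple exists.* Gallai's theorem [9] states that an edge-colored complete graph without rainbow triangles has a partition into at least two parts, with a single color between any two parts and at most two colors between parts overall. A part with two or more stimuli would be a module. All parts would therefore be singletons, leaving at most two colors in total. This contradicts noncollinearity.

*Step 2: no stimulus sees a rainbow triple in a single color off that triple's line.* Suppose $o$ sees the rainbow triple $T$ in such a color $A$. Put $N=\{i:P_{oi}=A\}$. Choose a maximal set $M$ with $T\subseteq M\subseteq N$ that is connected off every line through $A$. The triple $T$ qualifies, because each such line contains at most one of its colors.

For every $k\notin M$, the colors from $k$ to $M$ lie on one line through $A$:

- For $k=o$, they all equal $A$.
- For $k\notin N\cup\{o\}$, the triples $\{o,k,i\}$ put them on the line through $A$ and $P_{ok}$.
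- For $k\in N\setminus M$, we could otherwise add $k$ to $M$.

Thus every outsider sees $M$ in one color. Since $o\notin M$, the set $M$ is a module, a contradiction.

*Step 3: moving the triple.* Let $\{1,2,3\}$ be rainbow, with line $\ell$. The graph of pairs colored off $\ell$ has an edge. By (3), the component containing that edge would be a module unless it contained every stimulus. So this graph is connected.

Consider $k$ with $P_{k1}\notin\ell$. For $j\in\{2,3\}$, if $P_{kj}\in\ell$, then (3) gives $P_{kj}=P_{1j}$. It is impossible that $P_{k2}\notin\ell$ and $P_{k3}\in\ell$, since then $P_{k3}$ would equal both $P_{13}$ and $P_{23}$. The same holds with 2 and 3 exchanged. Hence either all three colors from $k$ lie off $\ell$, or $\{k,2,3\}$ is another rainbow triple on $\ell$.

Follow a path colored off $\ell$ from 1 to $\{2,3\}$, replacing the first member of the triple whenever the second alternative holds. This cannot continue to the end, since the last edge enters $\{2,3\}$ off $\ell$. So the first alternative occurs. Relabel the current triple $1,2,3$ and the new stimulus 4.

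If $P_{14},P_{24},P_{34}$ lay on a line $m$, then $m\ne\ell$, and the rainbow triple would be connected off $m$. The three colors would then coincide, contrary to Step 2. □

**Theorem 1** (Slopes are the only module-free ambiguity)**.** *Let $w$ be a module-free weight vector. If $w$ is not a slope vector, then $\mathcal S(w)=\operatorname{span}(\mathbf 1,w)$. If $w$ is a slope vector with abscissae $c$, then $\mathcal S(w)$ consists of all slope vectors with those abscissae, and those equivalent to $w$ are the ones with the same orientations.*

*Proof.* Take $u\in\mathcal S(w)\setminus\operatorname{span}(\mathbf 1,w)$ and apply Proposition 1. Let $\psi$ be a nonzero linear functional on $\mathbb R^3$ vanishing on $\ell$. Set

$$v_4=0,\qquad v_h=P_{h4}/\psi(P_{h4})\quad(h=1,2,3).$$

These four points are affinely independent. For distinct $g,h\le3$, both $v_g-v_h$ and $P_{gh}$ lie in the one-dimensional space $\operatorname{span}(P_{g4},P_{h4})\cap\ker\psi$. So every edge of this tetrahedron is parallel to its color.

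For each remaining stimulus $i$, consider the four lines $v_h+\mathbb RP_{hi}$, $h\le4$, in the projective closure of $\mathbb R^3$. Any two are coplanar, because $P_{gi},P_{hi},P_{gh}$ are dependent. Pairwise meeting lines are concurrent or all coplanar. The tetrahedron excludes the second possibility, so the lines have a unique common point $v_i$, possibly at infinity.

We claim that *if $v_i$ is finite and $v_j\ne v_i$, then the line $\Lambda$ through them has direction $P_{ij}$.* This holds by construction if $i\le4$ or $j\le4$. Otherwise, take $h\le4$ with $v_h\notin\Lambda$. The directions of the plane through $v_h$ and $\Lambda$ are spanned by $P_{hi}$ and $P_{hj}$, so they include $P_{ij}$. The tetrahedron supplies at least two distinct such planes. They meet in $\Lambda$, which proves the claim.

If some $v_j$ were at infinity, the claim would make $\{i:v_i\text{ finite}\}$ a module. So all the points are finite. If two coincided, the stimuli at that location would form a module. Hence each $v_i-v_j$ is a nonzero multiple of $(1,w_{ij},u_{ij})$. Writing $v_i=(c_i,a_i,b_i)$ gives distinct $c_i$ and

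$$w_{ij}=\frac{a_i-a_j}{c_i-c_j},\qquad u_{ij}=\frac{b_i-b_j}{c_i-c_j}.$$

It remains to see that the abscissae do not depend on $u$. Since $w$ is nonconstant, the points $(c_i,a_i)$ are not all collinear. Fix two of them. The slopes then determine every point off their line, and afterward every point on it. Thus $w$ determines $c$ up to an affine change, which preserves the space of slope vectors. The discussion of (2) gives the remaining assertions. □

# When a slope vector has a Euclidean representation

**A reader's explanation**

So far, the weights need not have been distances. Requiring them to be both slopes and squared distances forces the stimuli to solve an equation with few roots.

There is an explicit source of such geometries. For real $\alpha,\beta$, distinct real $\gamma_k$, and $\rho_k>0$, put

$$f(z)=\alpha z^2+\beta z+\sum_{k=1}^r\frac{\rho_k}{z-\gamma_k},\qquad y(z)=\left(\frac{\sqrt{\rho_k}}{z-\gamma_k}\right)_{k=1}^r.\tag{4}$$

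Write $f[\,\cdot\,]$ for divided differences. Then

$$f[c,c']=\alpha(c+c')+\beta-\langle y(c),y(c')\rangle.$$

For real $c$, the equation $f'(c)=0$ says that $\|y(c)\|^2=2\alpha c+\beta$. At distinct real critical points, therefore,

$$\|y(c)-y(c')\|^2=2f[c,c'].\tag{5}$$

**Proposition 2** (Slopes require half the dimension)**.** *Suppose $x_1,\dots,x_n$ affinely span $\mathbb R^r$ and their weights form a slope vector with abscissae $c$. Then $n\le2r+1$. If equality holds, the points are distinct and $w_{ij}=2f[c_i,c_j]$ for some $f$ of the form (4) with $\alpha\ne0$ and*

$$f'(z)=2\alpha\,\frac{\prod_{i=1}^n(z-c_i)}{\prod_{k=1}^r(z-\gamma_k)^2}.\tag{6}$$

*Proof.* If $c_i$ is not an affine function of $x_i$, put $\kappa=0$ and $\tilde x_i=x_i$. Otherwise put $\kappa=1$, and rotate the coordinates and change $c$ affinely so that $x_i=(\tilde x_i,c_i)$. In both cases, with $s=r-\kappa$, the points $\xi_i=(\tilde x_i,c_i)$ affinely span $\mathbb R^{s+1}$, and

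$$w_{ij}=\|\tilde x_i-\tilde x_j\|^2+\kappa(c_i-c_j)^2.$$

Define $\eta_i=(2c_i\tilde x_i,\ \|\tilde x_i\|^2+3\kappa c_i^2)$ and $\theta_i=c_i\|\tilde x_i\|^2+\kappa c_i^3$. Expansion gives

$$a_i-a_j=(c_i-c_j)w_{ij}=\langle\xi_i,\eta_j\rangle-\langle\eta_i,\xi_j\rangle+\theta_i-\theta_j.$$

Let $\Xi$ and $E$ have the centered $\xi_i$ and $\eta_i$ as rows. Double centering yields $\Xi E^\top=E\Xi^\top$. The matrix $\Xi$ has a left inverse $L$. Multiplying on the right by $L^\top$ gives $E=\Xi K$ with $K=(LE)^\top$. Substituting back shows that $K$ is symmetric. Write

$$K=2\begin{pmatrix}S&t\\t^\top&\alpha\end{pmatrix},\qquad y_i=\tilde x_i-t.$$

Since $\eta_i-K\xi_i$ does not depend on $i$, there are $v\in\mathbb R^s$ and $\beta\in\mathbb R$ with

$$(c_iI-S)y_i=v,\qquad\|y_i\|^2=q(c_i),\qquad q(z)=-3\kappa z^2+2\alpha z+\beta.\tag{7}$$

Let $\gamma_1,\dots,\gamma_d$ be the distinct eigenvalues of $S$ on whose eigenspaces $v$ has nonzero projection. Let $\rho_k$ be the squared lengths of these projections. By (7), no $c_i$ equals any $\gamma_k$. At most $s-d$ of the $c_i$ are other eigenvalues of $S$. Each remaining $c_i$ is a zero of

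$$F(z)=q(z)-\sum_{k=1}^d\frac{\rho_k}{(z-\gamma_k)^2}.$$

This function is not identically zero. Otherwise $q=0$, so $\kappa=0$ and all the $x_i$ coincide. Its numerator has degree at most $2d+1+\kappa$. Hence

$$n\le(s-d)+2d+1+\kappa\le2s+1+\kappa=2r+1-\kappa.$$

If $n=2r+1$, then $\kappa=0$, $d=r$, $\alpha\ne0$, and the $c_i$ are all the zeros of $F$. In a suitable orthonormal eigenbasis, $y_i=y(c_i)$, so the points are distinct. Since $F=f'$, equation (6) holds, and (5) gives the weights. □

## Identical choices, different geometries

A planar example shows what can go wrong. Take abscissae $0,1,2,3$ and consecutive weights $w_{12}=a$, $w_{23}=1$, $w_{34}=b$. Equation (2) gives

$$w_{13}=\frac{a+1}2,\qquad w_{24}=\frac{1+b}2,\qquad w_{14}=\frac{a+1+b}3.$$

With $m=a+b$, the Gram matrix of the three consecutive edge vectors has determinant

$$\frac{ab(222-21m)-(5m+2)(m+1)}{288}.$$

This vanishes at both

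$$(a,b)=\left(1+\tfrac2{\sqrt5},\,1-\tfrac2{\sqrt5}\right)\quad\text{and}\quad(a,b)=\left(3+\sqrt{\tfrac{20}3},\,3-\sqrt{\tfrac{20}3}\right).$$

The leading minors $a$ and $a-(a+1)^2/16$ are positive in each case, so both are planar geometries. Both have $a>1>b$, so all orientations are negative and the geometries are equivalent. Yet $w_{12}/w_{23}$ is about 1.89 in one and 5.58 in the other. Here $n=4$ and $r=2$, so the cap of [1] is satisfied.

**Proposition 3** (Ambiguity up to $2r$ stimuli)**.** *If $3\le n\le2r$, there is a continuous one-parameter family of scalene geometries in $\mathbb R^r$ that are pairwise equivalent and pairwise nonsimilar.*

*Proof.* Take $c_{2k-1}=k-\varepsilon$ and $c_{2k}=k+\varepsilon$ for $1\le k\le r$. In (4), set $\beta=1$, $\gamma_k=k+\varepsilon s_k$ and $\rho_k=\varepsilon^2t_k$. The $2r$ equations $f'(c_i)=0$ become

$$1+2\alpha(k+\sigma\varepsilon)-\frac{t_k}{(\sigma-s_k)^2}-\sum_{l\ne k}\frac{\varepsilon^2t_l}{(k-l+\varepsilon(\sigma-s_l))^2}=0,\qquad\sigma=\pm1.$$

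At $\varepsilon=0$ they are solved by $s_k=0$, $t_k=1+2\alpha k$. There the Jacobian is block diagonal, with rows $(-2\sigma t_k,-1)$ in the variables $(s_k,t_k)$. It is invertible for $\alpha>0$. The implicit function theorem gives smooth solutions near $(\alpha,\varepsilon)=(1/(2r),0)$.

The points $y(c_i)$ extend smoothly to $\varepsilon=0$, where they equal $\pm\sqrt{t_k}\,e_k$. At $\alpha=1/(2r)$, the $t_k$ are distinct and lie in $(1,2]$. The limiting weights are $4t_k>4$ for opposite points and $t_k+t_l<4$ otherwise. So no triple is equilateral, and the same is true nearby. At $\varepsilon=0$, moreover,

$$w_{12}/w_{13}=2(1+2\alpha)/(1+3\alpha),$$

which has nonzero derivative in $\alpha$.

Fix a small $\varepsilon>0$ and let $\alpha$ range over a small interval. By (5), the weights are slope vectors with fixed abscissae. By (2), two equal weights in a triple would make it equilateral. The geometries are therefore scalene, and their orientations are constant by continuity. Hence they are equivalent. The ratio $w_{12}/w_{13}$ is strictly monotone in $\alpha$, so no two are similar. Keeping the first $n$ points preserves all these properties. □

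# When the dimension cap restores uniqueness

**A reader's explanation**

Above $2r+1$ stimuli there are no exceptional geometries, and below it there are moving families. At exactly $2r+1$, exceptional geometries exist, but each is pinned down by its abscissae and orientations.

We use the following theorem of Eremenko and Gabrielov [10]. Let $f$ be a real rational function of degree $D$ with $2D-2$ distinct critical points, all on $\overline{\mathbb R}=\mathbb R\cup\{\infty\}$. The set $f^{-1}(\overline{\mathbb R})$ meets the upper half-plane in disjoint arcs that match the critical points in pairs. These arcs cut it into faces, and $f$ maps each closed face homeomorphically onto a closed half-plane of the Riemann sphere. *Two such functions with the same critical points and the same matching differ by postcomposition with a Möbius transformation.* A critical point at infinity is covered by a real Möbius change of variable.

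**Proposition 4** (The boundary case)**.** *Let $n=2r+1$. Suppose two equivalent geometries in $\mathbb R^r$ have nonzero weights $w,u$ that are slope vectors with the same abscissae. Then they are similar.*

*Proof.* Apply Proposition 2 within each affine hull. Both geometries must span $\mathbb R^r$, and

$$w_{ij}=2f[c_i,c_j]>0,\qquad u_{ij}=2g[c_i,c_j]>0,$$

where $f$ and $g$ have the forms (4) and (6), with leading coefficients $\alpha$ and $\alpha'$. Order the stimuli so that $c_1<\dots<c_n$.

*Location of the poles.* If $\alpha>0$, equation (6) makes $f'$ negative on each interval $(c_{2k},c_{2k+1})$, $1\le k\le r$, away from poles. Since $f[c_{2k},c_{2k+1}]>0$, each of these intervals contains a pole. This accounts for all $r$ finite poles. If $\alpha<0$, the same argument puts one pole in each $(c_{2k-1},c_{2k})$. The corresponding statements hold for $g$.

*The leading coefficients have the same sign.* Suppose not, say $\alpha>0>\alpha'$. The orientation of a triple is the sign of

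$$f[c_h,c_i,c_j]=\alpha+\sum_{l=1}^r\frac{\rho_l}{(c_h-\gamma_l)(c_i-\gamma_l)(c_j-\gamma_l)}.$$

By the pole locations, every term of $f[c_{2k-1},c_{2k},c_n]$ is positive, and every term of $g[c_1,c_{2k},c_{2k+1}]$ is negative. Equivalent slope vectors have the same orientations, so for $1\le k\le r$,

$$f[c_{2k-1},c_{2k},c_n]>0,\qquad f[c_1,c_{2k},c_{2k+1}]<0.$$

Subtract an affine function from $f$ so that its values $a_i$ at the $c_i$ satisfy $a_1=a_n=0$. The first inequality puts point $2k$ strictly below the chord from point $2k-1$ to point $n$. Thus $a_{2k-1}\le0$ implies $a_{2k}<0$. The second puts point $2k+1$ strictly below the line through points 1 and $2k$. Thus $a_{2k}<0$ implies $a_{2k+1}<0$. Induction gives $a_n<0$, a contradiction.

*The matchings agree.* If necessary, replace $f(z)$ and $g(z)$ by $-f(-z)$ and $-g(-z)$, negate the abscissae and reorder. We may then assume $\alpha,\alpha'>0$. Both functions have degree $r+2$ and the $2r+2$ critical points $c_1,\dots,c_n,\infty$. Among the intervals between these points, $f'$ is negative exactly on

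$$I_0=(-\infty,c_1),\qquad I_k=(c_{2k},c_{2k+1})\quad(1\le k\le r).$$

A face bordering some $I_k$ maps to the lower half-plane, so it borders no interval where $f'$ is positive. The closures of $I_0,\dots,I_r$ contain distinct poles, with $\infty$ serving for $I_0$. A closed face contains only one pole. Hence the face bordering $I_k$ borders no other interval.

Exactly one arc leaves each critical point, so the boundary of a face alternates between intervals and arcs. One arc must therefore join the two ends of $I_k$. The matching is

$$\{\infty,c_1\},\ \{c_2,c_3\},\ \dots,\ \{c_{n-1},c_n\},$$

and the same argument applies to $g$. By [10], $g=\phi\circ f$ for a Möbius transformation $\phi$. Both functions fix $\infty$, so $\phi$ is affine. The positive vectors $u$ and $w$ are therefore proportional. □

**Theorem 2** (Sharp identification with floating temperatures)**.** *Let $n\ge3$ and $r\ge1$. Suppose the probabilities (1) are known exactly on all triples.*

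1. *If $n\ge2r+1$, a module-free geometry in $\mathbb R^r$ is similar to every equivalent geometry in $\mathbb R^r$. Within this class, the temperatures of its nonequilateral triples are determined up to one common factor. If $n\ge2r+2$, the rival geometry may have any dimension up to $n-2$.*
2. *If $n\le2r$, uniqueness fails even for some scalene geometries.*
3. *If $n\ge\max(4,r+2)$, Lebesgue-almost every geometry in $\mathbb R^r$ is similar to every equivalent geometry in $\mathbb R^r$.*

*Proof.* Let $w$ be module-free and let $u$ be an equivalent Euclidean weight vector, both of dimension at most $n-2$. This covers part 1, since $2r+1\ge r+2$.

First suppose $u=\lambda w+\mu\mathbf 1$. Some triple is nonequilateral, so $\lambda>0$. The argument of [1] now applies. With $J$ the centering projection, the Gram matrices satisfy $B_u=\lambda B_w+(\mu/2)J$. Both have smallest eigenvalue zero on the centered subspace, so $\mu=0$. The geometries are similar, and the log odds give $\tau'_T=\lambda\tau_T$ on each nonequilateral triple.

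Otherwise, Theorem 1 makes $w$ and $u$ nonzero slope vectors with the same abscissae. Proposition 2, applied to $w$, excludes this when $n\ge2r+2$. Proposition 4 excludes it when $n=2r+1$ and both geometries lie in $\mathbb R^r$. This proves part 1. Part 2 is Proposition 3.

For part 3, take a scalene quadruple on a line. Its weights are not a slope vector, by Proposition 2. By Theorem 1, the $4\times6$ system defining its space $\mathcal S$ has rank four. The minors of this system are polynomials in the coordinates, so it has rank four for almost every quadruple in $\mathbb R^r$. A slope vector has $\dim\mathcal S\ge3$ on each quadruple. Almost every geometry is therefore scalene with weights that are not a slope vector, and only the first case can occur. □

## An exact identification certificate

The space $\mathcal S(w)$ can be computed without knowing any temperature. For each triple $T$, with pairs $e_1,e_2,e_3$ indexed cyclically, impose

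$$\sum_{j=1}^3u_{e_j}\log\frac{p(e_{j+1}\mid T)}{p(e_{j+2}\mid T)}=0.$$

Let $A$ be the matrix of this system. Under (1), each equation is a nonzero multiple of the determinant defining $\mathcal S(w)$. Hence $\ker A=\mathcal S(w)$.

For module-free data, Theorem 1 says that the nullity is either 2 or $n-1$. When it is 2, take a nonconstant kernel vector and choose its sign so that likelier pairs have smaller weights. This recovers $w$ up to positive scale and offset. The spectral test of [1] then checks the cap and supplies the offset.

### Finite-data interpretation

Suppose the nullity is 2, and let $\sigma_*$ be the smallest positive singular value of $A$. Form $\widehat A$ from strictly positive empirical frequencies. Let $\widehat w$ minimize $\|\widehat Au\|$ over unit vectors orthogonal to $\mathbf 1$, and let $w^\circ$ be the centered, normalized true weight vector.

Then $\|\widehat A\widehat w\|\le\|\widehat Aw^\circ\|\le\|\widehat A-A\|_{\rm op}$, so $\|A\widehat w\|\le2\|\widehat A-A\|_{\rm op}$. The component of $\widehat w$ orthogonal to $w^\circ$ is orthogonal to $\ker A$, which gives

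$$\sin\angle(\widehat w,w^\circ)\le\frac{2\|\widehat A-A\|_{\rm op}}{\sigma_*}.$$

The bound deteriorates near the exceptional geometries, where $\sigma_*$ is small. A fitted map should therefore be reported together with an estimate of this singular value.

## References and source scope

[**1**] Architect X13 (2026). *Qualia-Space Models: Identifiable geometries of reported distinctions.* Frontier Research Collection FR-15, version 2.0.

Scope: The shared-temperature model, the offset argument and the spectral test.

[**2**] Wilcox, N. T. (2011). "Stochastically more risk averse": A contextual theory of stochastic discrete choice under risk. *Journal of Econometrics* 162, 89–104.

Scope: Motivation for context-dependent noise.

[**3**] Steverson, K., Brandenburger, A., and Glimcher, P. (2019). Choice-theoretic foundations of the divisive normalization model. *Journal of Economic Behavior & Organization* 164, 148–165.

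Scope: Logit choice with a menu-dependent scale.

[**4**] Kleindessner, M., and von Luxburg, U. (2014). Uniqueness of ordinal embedding. *COLT*, PMLR 35, 40–67.

Scope: Uniqueness in the dense-sample limit.

[**5**] Arias-Castro, E. (2017). Some theory for ordinal embedding. *Bernoulli* 23, 1663–1693. arXiv:1501.02861.

Scope: Consistency from ordinal triple comparisons.

[**6**] Martin, J. L. (2006). The slopes determined by $n$ points in the plane. *Duke Mathematical Journal* 131, 119–165. arXiv:math/0302106.

Scope: Equations for the slope variety; not used in the proofs.

[**7**] Antoulas, A. C., and Anderson, B. D. O. (1986). On the scalar rational interpolation problem. *IMA Journal of Mathematical Control and Information* 3, 61–88.

Scope: The Loewner-matrix viewpoint behind formula (4).

[**8**] Forsythe, G. E., and Golub, G. H. (1965). On the stationary values of a second-degree polynomial on the unit sphere. *Journal of SIAM* 13, 1050–1068.

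Scope: System (7) with constant $q$.

[**9**] Gallai, T. (1967). Transitiv orientierbare Graphen. *Acta Mathematica Academiae Scientiarum Hungaricae* 18, 25–66. See also Gyárfás, A., and Simonyi, G. (2004). Edge colorings of complete graphs without tricolored triangles. *Journal of Graph Theory* 46, 211–216.

Scope: The partition theorem used in Proposition 1.

[**10**] Eremenko, A., and Gabrielov, A. (2002). Rational functions with real critical points and the B. and M. Shapiro conjecture in real enumerative geometry. *Annals of Mathematics* 155, 105–129. See also their *Elementary proof of the B. and M. Shapiro conjecture for rational functions*, arXiv:math/0512370, §1.2 and the corollary ending §1.4.

Scope: Uniqueness for prescribed real critical points and matching (their "net"), used only in Proposition 4.
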